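\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}_{\kappa_i}}

\title{Budget Online Multiple Kernel Learning:\\ A Short Proof and a Correction of the Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Passive Aggressive (SPA) learning keeps an online multiple kernel classifier small by sampling its support vectors. The main theorem of Lu, Hoi, Sahoo and Zhao bounds its expected hinge loss by that of the best single kernel classifier. We give a short analysis in which the sampled update is handled by expanding one square and taking one expectation. When the step is divided by the true probability of an update, the analysis gives their bound for all sequences and parameters, with one term improved. Their printed algorithm divides by only one of the two factors of this probability. For that algorithm, the same proof gives their bound when the comparator's loss is below an explicit threshold, and a corrected bound in general. The restriction cannot be dropped: a counterexample with two kernels shows that the theorem is false for the printed algorithm.
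\end{abstract}

\section{Introduction}

Online multiple kernel classification trains one classifier for each kernel in a pool and combines them by the Hedge algorithm \cite{fs}, so that no kernel has to be chosen in advance. Jin et al.\ \cite{jin} and Hoi et al.\ \cite{hoi} developed this approach, including variants that save time by updating only randomly selected kernels.

Every update adds a support vector, so long streams call for a budget. Budget methods for one kernel include Budget Passive Aggressive learning \cite{wang} and Bounded Online Gradient Descent \cite{zhao}. For several kernels, Lu et al.\ \cite{lu} proposed SPA, which makes a Passive Aggressive (PA) update \cite{pa} only when two coin tosses succeed. One coin depends on the current loss and the other on the weight of the kernel. SPA also appears in \cite{sdm,tist}, and Li and Liao \cite{li} later obtained data-dependent bounds for different algorithms under a memory constraint.

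Theorem~1 of \cite{lu} is the main guarantee for SPA with several kernels, and the proof given there is the only one we know.\footnote{All our claims about this theorem and its proof concern the arXiv paper \cite{lu}. We have not checked the full texts of \cite{sdm,tist}.} That proof uses strong convexity of the PA objective to bound the loss of the next iterate, and a Lipschitz estimate to return to the current one. It treats rounds of zero sampling probability separately and computes the expectation of a random error term. Finally it inserts the kernel coin into the finished bound, and this last step is invalid.

In this paper we work with the \emph{expected step length}. It never exceeds the aggressiveness parameter, and it is bounded below unless the step removes the whole loss. This observation replaces all the steps just listed and treats both coins together. We apply it to two step rules.
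\begin{itemize}
\item The \emph{unbiased} rule divides the step by the probability that both coins succeed. For it we prove the whole of Theorem~1 of \cite{lu}, with one term improved.
\item The \emph{printed} rule, used in Algorithm~1 of \cite{lu}, ignores the kernel coin. For it we do not prove the unrestricted theorem, because it is false. We prove it under an explicit condition, give a corrected bound that always holds, and give a counterexample.
\end{itemize}

The tools are classical. Expanding the squared distance to a comparator is the method of Crammer et al.\ \cite[Lemma~1]{pa}. Their analysis of PA-I also distinguishes capped from uncapped steps, as does work on the closely related capped Polyak step; see \cite{gower}. The Hedge calculation is that of Freund and Schapire \cite{fs}, with the constant used in \cite{lu}. Dividing by the sampling probability is standard importance weighting \cite{exp3}. Our contribution is the short treatment of the sampled step, the corrected bound and the counterexample.

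Section~2 describes the algorithm and the claimed bound, Section~3 states our results, and Section~4 concludes. Appendices A and B contain the entire proof of the loss bound. Appendix C contains the counterexample and is independent of them.

\section{Budget Online Multiple Kernel Learning}

We first fix notation, and then describe SPA and the bound claimed for it.

\subsection{Problem Setting and Preliminaries}

Fix examples $(\x_t,y_t)\in\R^d\times\{-1,+1\}$ for $t=1,\dots,T$, and positive semidefinite kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(\x,\x)=1$. Let $\Hi$ be the reproducing kernel Hilbert space of $\kappa_i$. The norm of $u\in\Hi$ is written $\|u\|$, and its hinge loss and total loss are
\[
\ell_t(u)=[1-y_tu(\x_t)]_+,\qquad S(u)=\sum_{t=1}^T\ell_t(u).
\]
The learner keeps classifiers $f_t^i\in\Hi$ and predicts with $f_t=\sum_i\theta_t^if_t^i$. It starts from $f_1^i=0$ and $\theta_1^i=1/m$. With $\ell_t^i=\ell_t(f_t^i)$ and $\gamma\in(0,1)$, the Hedge update is
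\begin{equation}\label{eq:hedge}
\theta_{t+1}^i=\frac{\theta_t^i\gamma^{\ell_t^i}}{\sum_j\theta_t^j\gamma^{\ell_t^j}}.
\end{equation}
As in \cite[Appendix C]{lu}, let $L\ge1$ be an upper bound on all the losses $\ell_t^i$, and set
\[
\mu=\frac{L(1-\gamma)}{1-\gamma^L},\qquad
A=\frac{\mu\ln(1/\gamma)}{1-\gamma},\qquad
C=\frac{\mu\ln m}{1-\gamma}.
\]
A run of the algorithm below has finitely many possible outcomes, so such an $L$ exists and all expectations are finite.

\subsection{Sparse Passive Aggressive Learning with Two Step Rules}

The parameters are $\eta>0$, $\beta\ge\alpha>0$ and $\delta\in(0,1)$. In round $t$, the two coins of kernel $i$ succeed with probabilities
\[
p_t^i=\delta+(1-\delta)\frac{\theta_t^i}{\max_j\theta_t^j},\qquad
\rho_t^i=\frac{\min(\alpha,\ell_t^i)}{\beta}.
\]
With probability $p_t^i\rho_t^i$ both succeed, and then
\[
f_{t+1}^i=f_t^i+\tau_t^i\,y_t\,\kappa_i(\x_t,\cdot).
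\]
Otherwise $f_{t+1}^i=f_t^i$. The step $\tau_t^i$ is the largest $\tau\in[0,\ell_t^i]$ satisfying
\[
p_t^i\rho_t^i\,\tau\le\eta\quad\text{(unbiased rule)},\qquad\text{or}\qquad
\rho_t^i\,\tau\le\eta\quad\text{(printed rule)}.
\]
For positive loss the printed step is $\min(\eta/\rho_t^i,\ell_t^i)$, as in Algorithm~1 of \cite{lu}. Lu et al.\ divide by $\rho_t^i$ to make the sampled PA objective unbiased. Once the kernel coin is present, it is the first rule that has this property. Under both rules each kernel has at most $\alpha T/\beta$ support vectors in expectation, since $p_t^i\rho_t^i\le\alpha/\beta$.

Put
\[
\varepsilon=\frac{\eta\beta}{\min(\alpha,\sqrt{\beta\eta})}=\max\Big(\frac{\beta\eta}{\alpha},\sqrt{\beta\eta}\Big).
\]
Theorem~1 of \cite{lu} asserts that, for every $i$ and for a minimizer $u=f_*^i$ of $S$ over $\Hi$,
\begin{equation}\label{eq:claim}
\E\sum_{t=1}^T\ell_t(f_t)\le A\Big[S(u)+\frac{\|u\|^2}{2\eta\delta}+\frac{\varepsilon T}{\delta}\Big]+C.
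\end{equation}
Its second assertion is the tuned form
\begin{equation}\label{eq:tuned}
\E\sum_{t=1}^T\ell_t(f_t)\le A\Big[S(u)+\frac{\|u\|}{\delta}\sqrt{\frac{2\beta T}{\alpha}}\Big]+C
\quad\text{if}\quad
\eta=\|u\|\sqrt{\frac{\alpha}{2\beta T}},\quad \alpha^3\le\frac{\beta\|u\|^2}{2T}.
\end{equation}
Both are written there with a minimum over $i$. In \eqref{eq:tuned} we understand $\eta$ to be tuned for the index attaining that minimum.

\section{Theoretical Analysis}

We bound the loss of one component classifier, then that of the combination, and then show that the two step rules have different guarantees. To treat the rules together, define
\[
(a,b)=(1,\ \varepsilon/\delta)\ \text{ for the unbiased rule},\qquad
(a,b)=(\delta,\ \varepsilon)\ \text{ for the printed rule}.
\]

\begin{lemma}\label{lem:one}
Under either rule, for every $i$ and every $u\in\Hi$,
\[
\E\sum_{t=1}^T\ell_t^i\le\frac1a\Big(S(u)+\frac{\|u\|^2}{2\eta}\Big)+bT.
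\]
\end{lemma}

\noindent\textbf{Remark 1.} The lemma is about a component running inside the multiple kernel algorithm, so it needs no later adjustment. The proof uses only that $p_t^i\in[\delta,1]$ is fixed before the coins are tossed. It therefore also covers varying smoothing parameters $\delta_t\ge\delta$.

\begin{theorem}\label{thm:main}
For every $i$ and every $u\in\Hi$, the unbiased rule satisfies
\begin{equation}\label{eq:U}
\E\sum_{t=1}^T\ell_t(f_t)\le A\Big[S(u)+\frac{\|u\|^2}{2\eta}+\frac{\varepsilon T}{\delta}\Big]+C,
\end{equation}
and the printed rule satisfies
\begin{equation}\label{eq:P}
\E\sum_{t=1}^T\ell_t(f_t)\le A\Big[\frac{S(u)}{\delta}+\frac{\|u\|^2}{2\eta\delta}+\varepsilon T\Big]+C.
\end{equation}
In particular, \eqref{eq:claim} and \eqref{eq:tuned} always hold for the unbiased rule, and they hold for the printed rule whenever $S(u)\le\varepsilon T$.
\end{theorem}

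\noindent\textbf{Remark 2.} The condition $S(f_*^i)\le\varepsilon T$ is automatic if $\varepsilon\ge1$, since $S(f_*^i)\le S(0)=T$. It also holds for a Gaussian kernel if no instance occurs with both labels, since the labels can then be interpolated and $S(f_*^i)=0$. For the experimental values $\eta=0.1$, $\alpha=1$, $\beta=3$ of \cite{lu}, it asks for an average comparator loss of at most $\sqrt{0.3}\approx0.55$.

\medskip
The next result shows that the printed rule needs some such condition.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, an integer $K\ge1$, and $\delta\in(0,1)$ with $1/\delta$ an integer. For every large even $n$, set $\alpha=\beta=\eta=1/n$ and $T=n^2/2$. There are two kernels with $\kappa_i(\x,\x)=1$ and a sequence of $T$ examples such that $f_*^1$ is unique,
\[
\|f_*^1\|=1,\qquad S(f_*^1)=(4K+2)n,
\]
and, under the printed rule, all losses are at most $L=2$ and
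\[
\E\sum_{t=1}^T\ell_t(f_t)\ge\Big(\frac{2K}{\delta}-o(1)\Big)n\qquad(n\to\infty).
\]
\end{theorem}

\noindent\textbf{Remark 3.} These parameters meet the tuning conditions in \eqref{eq:tuned} for $u=f_*^1$. The right sides of \eqref{eq:claim} and \eqref{eq:tuned} both equal
\[
A\,(4K+2+1/\delta)\,n+C.
\]
Take $K=1$ and the values $\gamma=0.99$, $\delta=0.001$ used in \cite{lu}. The claimed bound is then below $1017n+C$, while the expected loss is at least $(2000-o(1))n$. No other choice of $\mu$ as a function of $\gamma$ and $L$ repairs the claim: for $\delta=1/K$ it would require $2K^2\le A(5K+2)$ for all $K\ge2$.

\medskip
\noindent\textbf{Remark 4.} The example also limits improvements of Theorem~\ref{thm:main} for the printed rule. Letting $K$ grow shows that the coefficient $A/\delta$ of $S(u)$ in \eqref{eq:P} cannot be lowered below $1/(2\delta)$. For $K=1$ we have $S(f_*^1)=12\varepsilon T$, so the threshold $\varepsilon T$ is optimal up to a factor of $12$.

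\medskip
\noindent\textbf{Remark 5.} With the kernel coin present, the argument of \cite{lu} controls $\E\sum_tp_t^i(\ell_t^i-\ell_t(u))$. Their Appendix C replaces $p_t^i$ by its lower bound $\delta$, although the differences can be negative. In our example $p_t^1$ is essentially $1$ while the first classifier beats the comparator, and essentially $\delta$ while it loses to it.

\section{Conclusions}

Bounding the expected step length gives a short analysis of SPA with several kernels. With the unbiased step it proves the full loss bound of Lu et al. With the printed step that bound is false in general, and it becomes true when the factor $1/\delta$ is moved from the term $\varepsilon T$ to the loss of the comparator. Replacing $\rho_t^i$ by $p_t^i\rho_t^i$ in the step restores the original guarantee and keeps the bound $\alpha T/\beta$ on the expected number of support vectors per kernel.

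\section*{Supplementary Material}

\subsection*{Appendix A: Proof for Lemma 1}

\emph{Proof:} Let $\E_t$ denote expectation given the rounds before $t$, and write $\ell,\tau,p,\rho$ for $\ell_t^i,\tau_t^i,p_t^i,\rho_t^i$. The step satisfies
\begin{equation}\label{eq:facts}
p\rho\tau\le\eta,\qquad p\rho\tau\ge a\eta\ \text{ unless }\tau=\ell,\qquad \tau\le b.
\end{equation}
The first two facts hold because $\delta\le p\le1$ and the constraint defining $\tau$ is tight when $\tau<\ell$. For the third, $\tau\le\ell$ gives $\min(\alpha\tau,\tau^2)\le\beta\rho\tau$. Under the printed rule this is at most $\beta\eta$, so $\tau\le\varepsilon$. Under the unbiased rule it is at most $\beta\eta/\delta$, so $\tau\le\varepsilon/\delta$.

Let $D_t=\frac12\|f_t^i-u\|^2$. If an update occurs, then $\ell>0$ and so $y_tf_t^i(\x_t)=1-\ell$, while $y_tu(\x_t)\ge1-\ell_t(u)$. Expanding the square gives
\[
D_t-D_{t+1}=\tau y_t\big(u(\x_t)-f_t^i(\x_t)\big)-\tfrac12\tau^2\ \ge\ \tau(\ell-\tau)-\tau\ell_t(u).
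\]
An update has probability $p\rho$, and otherwise $D_{t+1}=D_t$. Since $\ell-\tau\ge0$ and $\ell_t(u)\ge0$, \eqref{eq:facts} yields
\[
\E_t[D_t-D_{t+1}]\ \ge\ p\rho\tau\,(\ell-\tau)-p\rho\tau\,\ell_t(u)\ \ge\ a\eta\,(\ell-b)-\eta\,\ell_t(u).
\]
Take expectations and sum over $t$. The left side sums to at most $D_1=\frac12\|u\|^2$, and dividing by $a\eta$ proves the lemma. \hfill$\square$

\subsection*{Appendix B: Proof for Theorem 1}

\emph{Proof:} Concavity of $1-\gamma^z$ gives $\frac{1-\gamma}{\mu}z\le1-\gamma^z$ on $[0,L]$. Convexity of the hinge loss gives $\ell_t(f_t)\le\sum_j\theta_t^j\ell_t^j$. Using these, then $1-z\le-\ln z$, and then \eqref{eq:hedge}, we get
\[
\frac{1-\gamma}{\mu}\,\ell_t(f_t)\ \le\ 1-\sum_j\theta_t^j\gamma^{\ell_t^j}\ \le\ -\ln\sum_j\theta_t^j\gamma^{\ell_t^j}\ =\ \ell_t^i\ln\frac1\gamma+\ln\frac{\theta_{t+1}^i}{\theta_t^i}.
\]
The last term sums over $t$ to at most $\ln m$. Hence $\sum_t\ell_t(f_t)\le A\sum_t\ell_t^i+C$, and Lemma~\ref{lem:one} gives \eqref{eq:U} and \eqref{eq:P}.

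Inequality \eqref{eq:U} implies \eqref{eq:claim} because $\delta<1$. The right side of \eqref{eq:claim} minus that of \eqref{eq:P} is $A(1/\delta-1)(\varepsilon T-S(u))$, so \eqref{eq:P} implies \eqref{eq:claim} when $S(u)\le\varepsilon T$. Finally, the tuning conditions give $\beta\eta\ge\alpha^2$. Thus $\varepsilon=\beta\eta/\alpha$ and $\|u\|^2/(2\eta)+\varepsilon T=\|u\|\sqrt{2\beta T/\alpha}$, which turns \eqref{eq:claim} into \eqref{eq:tuned}. \hfill$\square$

\subsection*{Appendix C: Proof for Theorem 2}

\emph{Proof:} Take $\kappa_1\equiv1$ and $\kappa_2(\x,\x')=\mathbf 1[\x=\x']$. Every negative example is $(\x_0,-1)$, for one fixed point $\x_0$. Every positive example is at a point not seen before. The sequence consists of
\begin{itemize}
\item $n$ negative examples;
\item $K$ cycles, each with $(2/\delta+2)n$ positive examples followed by $2n$ negative ones;
\item further positive examples, up to total length $T=n^2/2$.
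\end{itemize}
The space $\mathcal H_{\kappa_1}$ consists of the constants $c$, with norm $|c|$. There are $(2K+1)n$ negative examples and, for large $n$, more positive ones. So the unique minimizer is $f_*^1\equiv1$, with loss $(4K+2)n$.

\paragraph{The dynamics.}
By induction, all values of both classifiers are multiples of $1/n$ in $[-1,1]$. Indeed, a positive loss is then at least $1/n$, which gives $\rho_t^i=1$ and $\tau_t^i=1/n$, while a zero loss causes no update. In particular, all losses are at most $2$.

In the first $n$ rounds the two kernels have equal losses, so both are always updated and both reach the value $-1$ at $\x_0$. From then on, the second classifier has loss $0$ on negative examples. On positive examples it predicts $0$ and has loss $1$.

Let $v$ be the current value of the first classifier. Let $h$ be the cumulative loss of the second classifier minus that of the first, divided by $n$. The first cycle starts at $(v,h)=(-1,0)$. We have $\theta_t^1/\theta_t^2=\gamma^{-nh}$, so kernel $1$ is selected with probability
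\[
p_t^1=\delta+(1-\delta)\min(1,\gamma^{-nh}).
\]
A positive example adds $v/n$ to $h$ and then, if kernel $1$ is selected, replaces $v$ by $\min(1,v+1/n)$. A negative example subtracts $(1+v)/n$ from $h$ and then, if kernel $1$ is selected, replaces $v$ by $\max(-1,v-1/n)$.

Call a round \emph{slow} if it starts with $h\le-n^{-1/2}$. In a slow round, $\theta_t^1\le\gamma^{\sqrt n}$ and $\delta\le p_t^1\le\delta+\gamma^{\sqrt n}$. In particular, the combined classifier has loss at least $1-\gamma^{\sqrt n}$ in every slow positive round.

\paragraph{A typical event.}
Realize the coin by selecting kernel $1$ when $\xi_t\le p_t^1$, where the $\xi_t$ are independent and uniform on $[0,1]$. The cycles occupy $N=K(2/\delta+4)n$ rounds. Let $G$ be the event that, within these rounds,
\begin{itemize}
\item in every interval, of any length $r$, the number of $t$ with $\xi_t\le\delta$ is within $n^{2/3}$ of $\delta r$;
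\item no $\xi_t$ lies in $(\delta,\delta+\gamma^{\sqrt n}]$.
\end{itemize}
Kolmogorov's inequality states that the partial sums $X_1,\dots,X_N$ of independent centered variables satisfy $\Pr(\max_j|X_j|\ge z)\le\operatorname{Var}(X_N)/z^2$. Applying it with $z=n^{2/3}/2$, and a union bound for the second item, gives
\[
\Pr(G^c)\le N\big(n^{-4/3}+\gamma^{\sqrt n}\big)=o(1).
\]
On $G$, kernel $1$ is selected in a slow round exactly when $\xi_t\le\delta$. We now work on $G$. Every $o(1)$ below is uniform over time and over outcomes in $G$, with $\gamma,\delta,K$ fixed.

\paragraph{The positive part of a cycle.}
Suppose a cycle starts at $(v,h)=(-1,0)+o(1)$. Measure time $s$ from its start, in units of $n$ rounds. Since $v$ rises by at most $1/n$ per round,
\[
h(s)\le-s+s^2/2+o(1)\le-s/2+o(1)\qquad(0\le s\le1).
\]
So all rounds in $[s_0,1]$ are slow, for some $s_0=o(1)$. Let $\sigma$ be the time of the first round after time $1$ that is not slow, or $2/\delta$ if that comes earlier. All rounds in $[s_0,\sigma)$ are slow, and therefore
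\[
v(s)=-1+\delta s+o(1),\qquad h(s)=-s\,(1-\delta s/2)+o(1)\qquad(0\le s\le\sigma).
\]
The cap $v\le1$ does not affect these formulas, because $-1+\delta s\le1$. If $\sigma<2/\delta$, then $h(\sigma)>-n^{-1/2}$, and $\sigma\ge1$ forces $1-\delta\sigma/2=o(1)$. In either case $\sigma=2/\delta-o(1)$.

The cycle thus has at least $(2/\delta-o(1))n$ slow positive rounds, and $(v,h)=(1,0)+o(1)$ at time $\sigma$. During the remaining $(2+o(1))n$ positive rounds $v$ cannot decrease, so they end at $(v,h)=(1,2)+o(1)$.

\paragraph{The negative part of a cycle.}
Restart the clock. Let $\sigma'$ be the first time at which $h<0$, or $2$ if that comes earlier. Before $\sigma'$ we have $p_t^1=1$, so
\[
v(s)=1-s+o(1),\qquad h(s)=\tfrac12(2-s)^2+o(1)\qquad(0\le s\le\sigma').
\]
It follows that $\sigma'=2-o(1)$. The remaining $o(n)$ rounds change $v$ and $h$ by $o(1)$, so the cycle ends at $(v,h)=(-1,0)+o(1)$.

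\paragraph{The total loss.}
By induction over the $K$ cycles, on $G$ there are at least $(2K/\delta-o(1))n$ slow positive rounds, each with loss at least $1-\gamma^{\sqrt n}$. All losses are nonnegative and $\Pr(G)=1-o(1)$, so the expected total loss is at least $(2K/\delta-o(1))n$. \hfill$\square$

\end{document}
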